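# A Short Proof of the FPTAS for Minimizing the Product of Two Non-negative Linear Cost Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing $x^TCx$ over a rational polytope, where $C$ is a non-negative rank-1 matrix whose two linear factors are non-negative on the polytope, is known to admit an FPTAS that returns an extreme point. We give a short proof of this theorem. The algorithm minimizes a geometric sequence of weighted sums of the two factors and keeps the best answer. One displayed line locates the right weight and a second bounds the error. No rounding, duality or quasi-concavity is used. The number of linear programs grows as $1/\sqrt{\epsilon}$ in the accuracy $\epsilon$. The same proof covers any set of non-negative integer points over which non-negative linear costs can be minimized in polynomial time.

## 1 Introduction

The subject of this paper is the quadratic program

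$$(\Pi)\qquad \min_{x\in P}\ x^TCx, \qquad P=\{x\in\mathbb R^n \mid Ax\ge b\},$$

where the data are rational and $C$ is a non-negative matrix of rank one. Choose an entry $C_{pq}>0$. Let $c_1$ be column $q$ of $C$, and let $c_2^T$ be row $p$ divided by $C_{pq}$. Then $C=c_1c_2^T$, so

$$x^TCx=f(x)\,g(x),\qquad\text{where } f(x)=c_1^Tx,\quad g(x)=c_2^Tx .$$

We assume throughout that the costs $f$ and $g$ are non-negative on $P$. The problem is NP-hard even so [12].

Kern and Woeginger [9] gave an FPTAS for $\Pi$. Goyal, Genc-Kaya and Ravi [3] gave a second one, and their main theorem guarantees that the output is an extreme point of $P$. They guess a budget on $g$ and minimize $f$ under that budget. They then show that a basic solution lies on an edge of $P$, and round it to an endpoint by a case analysis.

We reprove their theorem using linear programs over $P$ alone. Every candidate is then an extreme point from the start, and we compare it directly with the optimum.

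### 1.1 Our Contributions

Our contribution is a short proof of the following result, the main theorem of [3].

**Theorem 1.1** *Let $C=c_1c_2^T$ be a rational non-negative rank-1 matrix. Let $P$ be a non-empty rational polytope, or more generally a rational polyhedron with an extreme point, on which $c_1^Tx\ge0$ and $c_2^Tx\ge0$. Given a rational $\epsilon>0$, Algorithm $\mathcal A$ below returns an extreme point $x$ of $P$ with*

$$x^TCx\le(1+\epsilon)\,y^TCy\qquad\text{for all } y\in P,$$

*in time polynomial in the input length and $1/\epsilon$.*

Non-negativity of the costs is also the setting of [3], whose journal version imposes the stronger condition $x\ge 0$. The assumption cannot simply be dropped. For $C=(1)$ and $P=[-1,1]$ the minimum is $0$, while both extreme points have value $1$.

The proof uses no geometric property of $P$, so it also gives a version for discrete problems. This contains the 0-1 results of [3] and needs no linear description of the feasible set.

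**Corollary 1.2** *Let $S\subseteq\mathbb Z^n_+$ be non-empty, and suppose that a minimizer over $S$ of any non-negative rational linear cost can be found in polynomial time. Then for $c_1,c_2\in\mathbb Q^n_+$ there is an FPTAS for $\min_{x\in S}(c_1^Tx)(c_2^Tx)$.*

### 1.2 Related Work

**Weighted sums.** The idea behind our Lemma 2.1 is the identity $2\sqrt{fg}=\min_{\xi>0}(\xi f+g/\xi)$ for $f,g>0$. It is the basis of the parametric methods of Konno and Kuno [10, 11] for multiplicative programs. Earlier, Katoh and Ibaraki [8] used parametric weighted sums in an approximation scheme for quasi-concave programs. Geometric sequences of weights are also standard in bicriteria approximation; see [6]. We claim neither ingredient as new.

**Approximation schemes for products.** The scheme of Kern and Woeginger [9] also optimizes linear functions over $P$. It runs an outer search over the objective value and tests each value with a family of tangents to the corresponding level curve. We need neither the outer search nor the approximation of a curve. Depetrini and Locatelli [1] give another FPTAS for linear multiplicative problems.

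**Low-rank quasi-concave functions.** Goyal and Ravi [4] and Mittal and Schulz [13] give schemes that return extreme points for a much larger class of objectives. The closest to our algorithm is the weighted-sum construction of approximate convex Pareto sets, due to Diakonikolas and Yannakakis [2] and used in [13]. That route to Theorem 1.1 has three steps:

1. Show that a grid of weights approximately solves every weighted-sum problem.
2. Deduce, by separation or duality, that the optimum is approximately dominated by a convex combination of the computed points (see [7, Proposition 2.9]).
3. Use quasi-concavity to pass from the combination to one of its points.

For a product, we replace all three steps by Lemma 2.1, applied to a single weight. Its error is quadratic in the grid spacing, which gives the $1/\sqrt\epsilon$ dependence. We also take the ends of the grid from two linear programs. This avoids determinant bounds on the extreme points, and it avoids having to know that some extreme point is optimal.

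**Outline.** Section 2 contains the algorithm and the whole proof. Section 3 lists discrete applications, and Section 4 poses a question.

## 2 $(1+\epsilon)$-Approximation Algorithm

The only outside result we use is that linear programming takes polynomial time. Precisely, if a rational polyhedron has an extreme point and a rational linear function is bounded below on it, then a minimizing extreme point can be found in time polynomial in the encoding length [5, Chapter 6]. Every function we minimize is non-negative on $P$, so this always applies.

**Lemma 2.1** *Let $\lambda>0$ and $\delta\ge0$, and let $x$ minimize $f+\lambda g$ over $P$. If $y\in P$ satisfies $\lambda g(y)\le f(y)\le(1+\delta)\lambda g(y)$, then*

$$f(x)g(x)\le(1+\delta^2/4)\,f(y)g(y).$$

**Proof:** Put $d=f(y)-\lambda g(y)$. Then $0\le d\le\delta\lambda g(y)\le\delta f(y)$, so $d^2\le\delta^2\lambda f(y)g(y)$. Using $4st\le(s+t)^2$ and then the choice of $x$,

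$$4\lambda f(x)g(x)\le\big(f(x)+\lambda g(x)\big)^2\le\big(f(y)+\lambda g(y)\big)^2=4\lambda f(y)g(y)+d^2\le(4+\delta^2)\lambda f(y)g(y).$$

Divide by $4\lambda$. ■

It is therefore enough to try one weight close to the ratio $f/g$ at the optimum.

> **Algorithm $\mathcal A$**
>
> Given $f$, $g$, $P$ and $\epsilon$, let $k=\lceil 1/\sqrt\epsilon\,\rceil$.
>
> 1. Find extreme points $u$ and $v$ minimizing $f$ and $g$, respectively. Put $\alpha=f(u)$, $\beta=g(v)$ and $z=f(u)g(u)$. If $\alpha=0$, return $u$. If $\beta=0$, return $v$.
> 2. For each weight $\lambda=(1+1/k)^j\,\alpha^2/z$, $j=0,1,2,\dots$, that is at most $z/\beta^2$, find an extreme point $x_\lambda$ minimizing $f+\lambda g$.
> 3. Among $u$ and the points $x_\lambda$, return one with the smallest product $fg$.

**Proof of Theorem 1.1:** The output is an extreme point by construction. A point returned in Step 1 has product $0$ and is optimal, so assume $\alpha,\beta>0$. Then $z\ge\alpha\beta>0$.

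Fix $y\in P$. Since $u$ is a candidate in Step 3, we may assume $f(y)g(y)\le z$. As $f(y)\ge\alpha$ and $g(y)\ge\beta$,

$$\frac{\alpha^2}{z}\ \le\ \frac{f(y)^2}{f(y)g(y)}\ =\ \frac{f(y)}{g(y)}\ =\ \frac{f(y)g(y)}{g(y)^2}\ \le\ \frac{z}{\beta^2}.$$

Hence Step 2 tries a weight $\lambda$ with $\lambda\le f(y)/g(y)\le(1+1/k)\lambda$. Lemma 2.1, with $\delta=1/k\le\sqrt\epsilon$, gives $f(x_\lambda)g(x_\lambda)\le(1+\epsilon)f(y)g(y)$.

For the running time, $(1+1/k)^k\ge2$ shows that Step 2 only uses indices $j\le 2k\log_2\frac{z}{\alpha\beta}$. The numbers $\alpha,\beta,z$ are computed in polynomial time, so they have polynomial encoding length. Thus the number of weights and the encoding length of each weight are polynomial in the input length and $k$. ■

This completes the proof. We add two observations.

First, let $l_1$ and $l_2$ be the minimum and maximum of $g$ on $P$, and suppose $0<l_1\le l_2<\infty$. Since $z/(\alpha\beta)=g(u)/\beta\le l_2/l_1$, the algorithm solves at most

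$$3+2\lceil1/\sqrt\epsilon\,\rceil\log_2(l_2/l_1)$$

linear programs. The corresponding count in [3] is $\lceil\log_{1+\epsilon}(l_2/l_1)\rceil$, which grows as $1/\epsilon$.

Second, the known fact that $\Pi$ has an optimal extreme point [3, 9] follows as well. Let $y\in P$. If $f(y)g(y)=0$, then $u$ or $v$ has product $0$. Otherwise, Lemma 2.1 with $\lambda=f(y)/g(y)$ and $\delta=0$ gives an extreme point that is no worse than $y$. There are finitely many extreme points, so the best of them is optimal.

**Proof of Corollary 1.2:** Run $\mathcal A$ with $S$ in place of $P$, using the given routine to minimize $f$, $g$ and $f+\lambda g$. All of these have non-negative coefficients. The proofs above use only that $f,g\ge0$ on the feasible set and that the minimizers are found in polynomial time, so they apply unchanged. ■

## 3 Applications to 0-1 Problems

### 3.1 Convex Hull of Feasible Integer Solutions

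Let $S\subseteq\{0,1\}^n$ be non-empty, and suppose that $conv(S)$ has a linear description over which we can optimize in polynomial time. An optimal extreme point lies in $S$, so Corollary 1.2 applies.

For **spanning trees** and **perfect matchings** with non-negative edge costs, the usual combinatorial algorithms can be called instead. The corollary also covers integral **submodular flows** with finite non-negative integer bounds on the arcs and non-negative costs. Polynomial algorithms for all three linear problems are in [14].

### 3.2 Convex Hull of the Dominant

Now suppose that we can only optimize over $dom(S)=\{x\in\{0,1\}^n\mid x\ge x' \text{ for some } x'\in S\}$. Given a non-negative rational cost $w$, scale it to be integral and minimize $((n+1)w+\mathbf 1)^Tx$ over $dom(S)$. This cost is strictly positive, so the minimizer lies in $S$. It also minimizes $w^Tx$, because $0\le\mathbf 1^Tx\le n$. Corollary 1.2 therefore applies again.

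For **$s,t$-paths** and **$s,t$-cuts** with non-negative edge costs, even this step is unnecessary. Each call made by $\mathcal A$ is a single shortest path or minimum cut computation.

## 4 Future Work

The number of linear programs solved by $\mathcal A$ depends on the size of the input numbers through the factor $\log(z/\alpha\beta)$. We do not know whether, for general polytopes, a number of linear programs polynomial only in the dimensions of $A$ and in $1/\epsilon$ is enough for a polynomial-time scheme.
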